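# Stone–Weierstrass with $n+1$ Products and the Vector-Valued Korenblum Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Korenblum's maximum principle compares the Bergman norms of two holomorphic functions from a pointwise comparison on an annulus. Grothendieck's inequality suggests asking what remains of this principle when scalars are replaced by vectors of a fixed dimension. We answer the question with a new approximation method. We show that every continuous function on a compact set $K\subset\mathbb C^n$ is a uniform limit of sums
$$u_0\overline{v_0}+u_1\overline{v_1}+\dots+u_n\overline{v_n},$$
where the $u_j$ and $v_j$ are holomorphic polynomials. If $K$ has an interior point, then $n$ products do not suffice. For such $K$ we also find the exact numbers of positive and negative squares needed to approximate all real, or all nonnegative, continuous functions. On the unit ball of $\mathbb C^n$, with the dominating map valued in $\mathbb C^p$, we show that the Korenblum constant is $1$ if $p<n$ and $0$ if $p\ge\max(n,2)$. It lies strictly between $0$ and $1$ exactly when $n=p=1$.

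## 1 Introduction

Korenblum [1] conjectured, and Hayman [2] proved, that some radius $c>0$ has the following property: if $f$ and $g$ lie in the Bergman space of the unit disk and $|f|\le|g|$ on $c<|z|<1$, then $\|f\|_{A^2}\le\|g\|_{A^2}$. The supremum of such radii is Korenblum's constant $\mathcal K_K$. The best bounds we know of are $0.52755\le\mathcal K_K<0.678$, due to Wikström [3] and Wang [4].

Saha et al. [5] recently studied $\mathcal K_K$ alongside Grothendieck's constant, as two separate targets for proof refinement. The pairing suggests a question. Grothendieck's constant measures the cost of replacing scalars by vectors, and its versions of finite order fix the dimension of those vectors [6]. Moreover, the estimate that gives the improvement of $\mathcal K_K$ in [5] rests on Parseval's identity, so it holds for vectors too. Does Korenblum's principle survive in each fixed dimension, perhaps with a smaller radius?

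The question concerns the functions
$$\mathcal H_{p,q}=\Big\{\sum_{j=1}^p|g_j|^2-\sum_{j=1}^q|f_j|^2\Big\},\qquad \mathcal R_N=\Big\{\sum_{j=1}^N u_j\overline{v_j}\Big\},$$
where all entries are holomorphic polynomials on $\mathbb C^n$. The Stone–Weierstrass theorem approximates any continuous function by such expressions, but it lets the number of terms grow. With a fixed number of terms we can no longer add local approximations together. Runge's theorem can join them, but it gives no control on the gaps between the pieces.

Our approach is to spend two auxiliary coordinates on crossing these gaps. The substitution $(\alpha,\beta)\mapsto(e^\phi\alpha,e^{-\phi}\beta)$, familiar from the theory of minimal surfaces, preserves $|\alpha\overline\beta|$ however large $\phi$ becomes. Alternating it with constant changes of frame lets us steer all the other coordinates. The same two auxiliary coordinates serve at every gap, so the number of terms stays fixed.

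### 1.1 Contributions

**Approximation with a fixed number of terms.** Call $\rho\in C(K,\mathbb R)$ a *dominated limit* of $\mathcal H_{p,q}$ if, for every $\varepsilon>0$, some $R\in\mathcal H_{p,q}$ satisfies $|R|<|\rho|+\varepsilon$ everywhere on $K$, and $|R-\rho|<\varepsilon$ outside a subset of $K$ of Lebesgue measure less than $\varepsilon$. Density and closure refer to the uniform norm.

**Theorem 1.** *Let $K\subset\mathbb C^n$ be compact with nonempty interior.*

- *(a) $\mathcal R_N$ is dense in $C(K)$ if and only if $N\ge n+1$.*
- *(b) $\mathcal H_{p,q}$ is dense in $C(K,\mathbb R)$ if and only if $p\ge n+1$ and $q\ge n+1$.*
- *(c) The closure of $\mathcal H_{p,q}$ contains every nonnegative continuous function if and only if $p\ge n+1$ and $q\ge n$.*
- *(d) Every $\rho\in C(K,\mathbb R)$ is a dominated limit of $\mathcal H_{p,q}$ if and only if $p\ge n$ and $q\ge n$.*

*The four "if" statements hold for every compact $K\subset\mathbb C^n$.*

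**The vector-valued Korenblum constant.** Let $\mathbb B$ be the unit ball of $\mathbb C^n$, and let $V$ be volume normalized by $V(\mathbb B)=1$. Write $|\cdot|$ for the Euclidean norm and $\|f\|_{A^2}^2=\int_{\mathbb B}|f|^2\,dV$. Define $\mathcal K_K(n;p,q)$ as the supremum of those $c\in[0,1)$ for which
$$|f|\le|g|\ \text{ on } c<|z|<1\quad\Longrightarrow\quad\|f\|_{A^2}\le\|g\|_{A^2}$$
holds for all holomorphic $g:\mathbb B\to\mathbb C^p$ and $f:\mathbb B\to\mathbb C^q$ of finite norm.

**Theorem 2.** *Let $n,p,q\ge1$.*

- *(a) If $p\ge\max(n,2)$, then $\mathcal K_K(n;p,q)=0$.*
- *(b) If $p<n$, then $\mathcal K_K(n;p,q)=1$.*
- *(c) If $n=p=1$, then $1/10\le\mathcal K_K(1;1,q)\le\mathcal K_K$.*

Part (a) is the main assertion. Parts (b) and (c) use standard arguments and complete the classification. We do not improve the bounds on the scalar constant.

**Instability of the scalar principle.** Even for scalar functions, an arbitrarily small additive error in the hypothesis can destroy the conclusion.

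**Corollary 3.** *For all $c,\varepsilon\in(0,1)$ there are polynomials $f,g$ in one variable such that*
$$\big||f|^2-|g|^2\big|<\varepsilon\ \text{ on } c\le|z|\le1,\qquad \|f\|_{A^2}^2\ge\|g\|_{A^2}^2+1 .$$

| Author (year) | Setting | Korenblum constant |
|---|---|---|
| Hayman (1999) [2] | $n=p=q=1$ | $\ge0.04$ |
| Wang (2025) [7] | $n=p=q=1$ | $\ge0.3554$ |
| Saha et al. (2026) [5] | $n=p=q=1$ | $\ge0.356565$ |
| Wikström (2026) [3] | $n=p=q=1$ | $\ge0.52755$ |
| Theorem 2 | $n=p=1$, any $q$ | $\ge0.1$ |
| Theorem 2 | $p<n$, any $q$ | $=1$ |
| Theorem 2 | $p\ge\max(n,2)$, any $q$ | $=0$ |

*Table 1: Scalar lower bounds and the vector-valued classification.*

## 2 A Framework for Approximation with Bounded Rank

### 2.1 Motivating Example: Two products in the plane

For $n=1$, the density statement in Theorem 1(a) has a short separate argument. It is not needed later, but it shows why the gaps in Runge's theorem can be harmless.

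**Problem statement.** Let $K$ lie in an open disk $D$, and let $\rho$ be smooth with compact support in $D$. We want to approximate $\rho$ on $K$ by $a+\alpha\overline\beta$, with $a,\alpha,\beta$ holomorphic in $D$.

**Runge step.** Fix $M>\sup|\bar\partial\rho|$. Each value of $\bar\partial\rho$ is the average of two numbers of modulus $M$. Runge's theorem lets us approximately prescribe constant values for a polynomial on disjoint closed rectangles that nearly fill $D$. Finer and finer rectangles give polynomials $\phi_\nu$ with
$$Me^{\phi_\nu-\overline{\phi_\nu}}\longrightarrow\bar\partial\rho\qquad\text{weak-}*\text{ in }L^\infty(D).$$
We know nothing about $\phi_\nu$ between the rectangles, but the left side has modulus $M$ there too.

**Integration step.** The Cauchy transforms of these functions over $D$ are equicontinuous and converge pointwise to $\rho$. They therefore converge uniformly on $K$. Put $\alpha=Me^{\phi_\nu}$ and let $\beta$ be a primitive of $e^{-\phi_\nu}$. Then $\bar\partial(\alpha\overline\beta)=Me^{\phi_\nu-\overline{\phi_\nu}}$, so each transform differs from $\alpha\overline\beta$ by a function $a$ holomorphic in $D$.

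### 2.2 Profiles and Moves

Let $X$ be a compact Hausdorff space, and let $\mathcal A$ be a closed subalgebra of $C(X)$ containing the constants. In this section $\|\cdot\|$ is the supremum norm. The set $\exp\mathcal A=\{e^\phi:\phi\in\mathcal A\}$ is a multiplicative group. It contains the nonzero constants and every $1+\gamma$ with $\gamma\in\mathcal A$ and $\|\gamma\|<1$.

Write vectors in $\mathbb C^m\times\mathbb C\times\mathbb C$ as $F=(a,\alpha,\beta)$. We treat a Hermitian case and a sesquilinear case together.

- **(H)** Here $m\ge0$, $Q(a)=\sum_j\sigma_j|a_j|^2$ with signs $\sigma_j=\pm1$, and $\Omega(F)=Q(a)+\operatorname{Re}(\alpha\overline\beta)$.
- **(S)** Here $m=2N$, $a=(u,v)$, $Q(a)=\sum_j u_j\overline{v_j}$, and $\Omega(F)=Q(a)+\alpha\overline\beta$.

In case (H), $\Omega$ has one more square of each sign than $Q$, since
$$\operatorname{Re}(\alpha\overline\beta)=\Big|\frac{\alpha+\beta}2\Big|^2-\Big|\frac{\alpha-\beta}2\Big|^2. \tag{1}$$
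The *profile* of $F$ is $(a,h)$, where $h=\alpha\beta$. In both cases
$$|\Omega(F)-Q(a)|\le|h|. \tag{2}$$
Given $P=(a,h)$, write $\widehat P=(a,1,h)$ for a standard vector with profile $P$.

For $\phi\in\mathcal A$ put $D_\phi(a,\alpha,\beta)=(a,e^\phi\alpha,e^{-\phi}\beta)$. A *move* replaces $F\in\mathcal A^{m+2}$ by $UD_\phi F$, where $U$ is a constant linear map with $\Omega\circ U=\Omega$. Thus $D_\phi$ preserves the profile, while $U$ preserves $\Omega$. A *chain* is a finite sequence in which each member arises from the previous one by a move.

**Lemma 4 (Steering the profile).** *For each $B>0$ there is $C=C(B,m)$ with the following property. Let $0<\delta\le1$, and let $P,P'\in\mathcal A^{m+1}$ satisfy $\|P\|\le B$ and $\|P'-P\|\le\delta$. In case (S), assume that the last coordinates of $P$ and $P'$ are the same nonzero constant. Let $F=(a,\alpha,\beta)\in\mathcal A^{m+2}$ have profile $P$, with $\alpha\in\exp\mathcal A$. Then there is a chain from $F$ to $\widehat{P'}$ all of whose profiles lie within $C\delta$ of $P$.*

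*Proof.* As long as $\alpha\in\exp\mathcal A$, a suitable $D_\phi$ replaces $\alpha$ by any prescribed element of $\exp\mathcal A$. Each coordinate $\Delta$ of $P'-P$ splits as
$$\Delta=(\Delta+2\delta)+(-2\delta). \tag{3}$$
Both summands lie in $\exp\mathcal A$ and have norm at most $3\delta$. Let $\gamma$ denote such a summand.

*Case (H).* Let $e_j$ be the $j$th basis vector. Expanding $|a_j+\alpha|^2$ shows that
$$(a,\alpha,\beta)\mapsto\big(a+\alpha e_j,\ \alpha,\ \beta-\sigma_j(2a_j+\alpha)\big)$$
preserves $\Omega$. Set $\alpha=\gamma$ and apply this map. The move adds $\gamma$ to $a_j$ and adds $-\sigma_j\gamma(2a_j+\gamma)$ to $h$. After $2m$ such moves $a$ has its required value. Throughout, the profile stays within $O_{B,m}(\delta)$ of $P$.

The remaining discrepancy in $h$ has norm $O_{B,m}(\delta)$. As in (3), it is a sum of two elements of $\exp\mathcal A$ of norm $O_{B,m}(\delta)$. For each of them, choose $\alpha\in\exp\mathcal A$ so that $i\alpha^2$ equals that element, and apply
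$$(a,\alpha,\beta)\mapsto(a,\alpha,\beta+i\alpha).$$
This map preserves $\Omega$, fixes $a$, and adds $i\alpha^2$ to $h$.

*Case (S).* Since $h$ is a nonzero constant, $\beta$ also lies in $\exp\mathcal A$. For each $w\in\mathbb C$, the substitution
$$u_j\mapsto u_j+w\alpha,\qquad\beta\mapsto\beta-\overline w v_j$$
preserves $\Omega$ and adds $-\overline w\alpha v_j$ to $h$. Use it first with $(\alpha,w)=(\gamma/2,1)$ and then with $(\alpha,w)=(-i\gamma/2,i)$. Each move adds $\gamma/2$ to $u_j$. The two changes in $h$ are $-\gamma v_j/2$ and $+\gamma v_j/2$, so $h$ returns to its constant value. In particular, $\alpha$ and $\beta$ again both lie in $\exp\mathcal A$.

To add $\gamma$ to $v_j$, exchange the roles of $(u,\alpha)$ and $(v,\beta)$. After $4m$ moves the profile is $P'$, and it has stayed within $O_{B,m}(\delta)$ of $P$.

In either case, a last move with $U$ the identity sets $\alpha=1$. ∎

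### 2.3 Localizing Moves with Runge's Theorem

Fix $\zeta\in\mathcal A$ and put $x=\operatorname{Re}\zeta$. Fix $t_0\in\mathbb R$ such that $Y=\{x\ge t_0\}\subset X$ is nonempty. Let $\mathcal A_Y$ be the closure in $C(Y)$ of the restrictions of members of $\mathcal A$.

We assign to each move an interval of values of $x$, called its *wall*. The next lemma makes the move affect $\Omega$ only from its wall onward, up to a small error.

**Lemma 5 (Realizing a chain).** *Let $F_0\in\mathcal A^{m+2}$, and let $F_0|_Y,F_1,\dots,F_k$ be a chain over $\mathcal A_Y$, with profiles $(a^{(i)},h^{(i)})$. Let*
$$t_0\le s_1<s_1'<s_2<s_2'<\dots<s_k<s_k',$$
*and put $s_0'=-\infty$ and $s_{k+1}=+\infty$. For every $\eta>0$ there is $G\in\mathcal A^{m+2}$ such that:*

- *(i) $|\Omega(G)-\Omega(F_i)|<\eta$ on $\{s_i'\le x\le s_{i+1}\}$, for $0\le i\le k$;*
- *(ii) $|\Omega(G)-Q(a^{(i-1)})|<|h^{(i-1)}|+\eta$ on $\{s_i\le x\le s_i'\}$, for $1\le i\le k$;*
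- *(iii) $|G-F_k|<\eta$ on $\{x\ge s_k'\}$.*

*Proof.* We use induction on $k$, taking $G=F_0$ when $k=0$. Suppose that $G'$ satisfies the conclusions for the first $k-1$ moves, with a tolerance $\eta'$ to be chosen. Write $F_k=UD_\phi F_{k-1}$ with $\phi\in\mathcal A_Y$.

There are $\phi_\nu\in\mathcal A$ that tend uniformly to $0$ on $\{x\le s_k\}$ and to $\phi$ on $\{x\ge s_k'\}$. To obtain them, first approximate $\phi$ on $Y$ by a member of $\mathcal A$. The images under $\zeta$ of the two sets lie in disjoint closed rectangles. By Runge's theorem there is a polynomial $\chi$ arbitrarily close to $0$ on the first rectangle and to $1$ on the second. Multiply the approximation of $\phi$ by $\chi(\zeta)$.

Put $G_\nu=UD_{\phi_\nu}G'$, so that $\Omega(G_\nu)=\Omega(D_{\phi_\nu}G')$. There are three regions to consider.

- On $\{x\le s_k\}$, we have $\Omega(G_\nu)\to\Omega(G')$ uniformly.
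- On $\{s_k\le x\le s_k'\}$, the map $D_{\phi_\nu}G'$ has the same profile $(a',h')$ as $G'$. By (2), $|\Omega(G_\nu)-Q(a')|\le|h'|$ for every $\nu$. In this region $G'$ is within $\eta'$ of $F_{k-1}$.
- On $\{x\ge s_k'\}$, we have $G_\nu\to UD_\phi G'$ uniformly. The limit is within $\|U\|e^{\|\phi\|}\eta'$ of $F_k$.

Choose $\eta'$ small in terms of $\eta$ and the chain, then choose $G'$, and finally take $\nu$ large. Then $G=G_\nu$ satisfies (i)–(iii). ∎

### 2.4 Sweeping Along a Path of Profiles

Together, the two lemmas let the profile vary with $x$, although $x$ need not belong to $\mathcal A$.

**Proposition 6 (Sweep).** *Let $T>\max_X x$, and let $t\mapsto P_t=(a_t,h_t)$ be a continuous path from $[t_0,T]$ to $\mathcal A_Y^{m+1}$. In case (S), assume that $h_t$ is a nonzero constant independent of $t$. For $\xi\in Y$ put*
$$(a_*(\xi),h_*(\xi))=P_{x(\xi)}(\xi).$$
*Let $F_0=(a,\alpha,\beta)\in\mathcal A^{m+2}$ have profile $P_{t_0}$ on $Y$, with $\alpha|_Y\in\exp\mathcal A_Y$. For every $\varepsilon>0$ there are $G\in\mathcal A^{m+2}$ and a finite union of intervals $E$, of total length less than $\varepsilon$, such that*
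$$|\Omega(G)-\Omega(F_0)|<\varepsilon\quad\text{on }\{x\le t_0\}, \tag{4}$$
$$|\Omega(G)-Q(a_*)|<|h_*|+\varepsilon\quad\text{on }Y, \tag{5}$$
$$|\Omega(G)-\Omega(a_*,1,h_*)|<\varepsilon\quad\text{on }Y\setminus x^{-1}(E). \tag{6}$$

*Proof.* Let $B=1+\max_t\|P_t\|$ and $0<\delta\le1$. Choose $t_0<t_1<\dots<t_\ell=T$ so that $\|P_t-P_{t'}\|\le\delta$ whenever $t$ and $t'$ lie in the same interval $[t_{j-1},t_j]$.

Apply Lemma 4 over $\mathcal A_Y$. It gives a chain $\Gamma_1$ from $F_0|_Y$ to $\widehat{P_{t_1}}$, and chains $\Gamma_j$ from $\widehat{P_{t_{j-1}}}$ to $\widehat{P_{t_j}}$ for $j\ge2$. All profiles in $\Gamma_j$ lie within $C\delta$ of $P_{t_{j-1}}$.

Choose nondegenerate closed intervals $I_j\subset[t_{j-1},t_j)$, with left endpoints $t_{j-1}$ and total length less than $\varepsilon$. Let $E$ be their union. Give the moves of $\Gamma_j$ disjoint walls inside $I_j$, in order. Apply Lemma 5 to the concatenated chain with $\eta=\varepsilon/2$. Conclusion (i) with $i=0$ gives (4).

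Now let $x(\xi)\in[t_{j-1},t_j]$. Either (i) or (ii) applies at $\xi$ with a member of $\Gamma_j$. At $\xi$, the profile of this member is within $(C+1)\delta$ of $(a_*,h_*)$. Using (2) when (i) applies, we obtain in both cases
$$|\Omega(G)-Q(a_*)|\le|h_*|+\varepsilon/2+O_{B,m}(\delta)\qquad\text{at }\xi .$$
If also $x(\xi)\notin E$, then (i) applies with the member $\widehat{P_{t_j}}$, which is within $\delta$ of $(a_*,1,h_*)$ at $\xi$. Taking $\delta$ small gives (5) and (6). ∎

The error does not accumulate with the number of walls. This is what allows a single pair $(\alpha,\beta)$ to serve for the whole sweep.

Define $\mathcal R_N(\mathcal A)$ and $\mathcal H_{p,q}(\mathcal A)$ as in the introduction, with entries in $\mathcal A$.

**Theorem 7 (The cost of one conjugate).** *Let $\zeta\in\mathcal A$, and let $\mathcal B$ be the closed algebra generated by $\mathcal A$ and $\overline\zeta$. Then*
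$$\mathcal R_N(\mathcal B)\subset\overline{\mathcal R_{N+1}(\mathcal A)},\qquad \mathcal H_{p,q}(\mathcal B)\subset\overline{\mathcal H_{p+1,q+1}(\mathcal A)}, \tag{7}$$
*where the long bars denote uniform closure. Moreover, let $h\in\mathcal B$ and $\varepsilon>0$. Then there are $R\in\mathcal H_{1,1}(\mathcal A)$ and a finite union of intervals $E$, of total length less than $\varepsilon$, such that*
$$|R|<|h|+\varepsilon\ \text{ on }X,\qquad|R-\operatorname{Re}h|<\varepsilon\ \text{ wherever }\operatorname{Re}\zeta\notin E. \tag{8}$$

*Proof.* Since $\overline\zeta=2x-\zeta$, finite sums $\sum_j c_jx^j$ with $c_j\in\mathcal A$ are dense in $\mathcal B$. It suffices to treat entries of this form. Such an entry is recovered from the path $t\mapsto\sum_jc_jt^j$ in $\mathcal A$ by setting $t=x(\xi)$.

Apply Proposition 6 with $t_0<\min_X x$, so that $Y=X$, and with $F_0=\widehat{P_{t_0}}$. For (7), write the given function as $Q(a_*)$ and take $h_t=\varepsilon$. Then (5) gives $|\Omega(G)-Q(a_*)|<2\varepsilon$. For (8), use case (H) with $m=0$ and $h_*=h$, and apply (5) and (6). ∎

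## 3 Applications

We first prove the density statements. We then construct counterexamples to the vector-valued Korenblum principle in the disk and in the ball. Finally, we show that no term can be removed.

### 3.1 Case Study: The Stone–Weierstrass Theorem

**Setup.** Let $K\subset\mathbb C^n$ be compact. For $0\le j\le n$, let $\mathcal A_j$ be the closed subalgebra of $C(K)$ generated by the holomorphic polynomials and $\overline{z_1},\dots,\overline{z_j}$. The holomorphic polynomials are dense in $\mathcal A_0$. By the Stone–Weierstrass theorem, $\mathcal A_n=C(K)$.

**Results.** We prove the "if" statements of Theorem 1. Applying (7) $n$ times gives
$$\mathcal R_1(C(K))\subset\overline{\mathcal R_{n+1}},\qquad\mathcal H_{1,1}(C(K))\subset\overline{\mathcal H_{n+1,n+1}},\qquad\mathcal H_{1,0}(C(K))\subset\overline{\mathcal H_{n+1,n}} .$$
Any continuous $\rho$ equals $\rho\cdot\overline1$. A real one equals $|\sqrt{\rho_+}|^2-|\sqrt{\rho_-}|^2$, and a nonnegative one equals $|\sqrt\rho|^2$. This gives (a), (b) and (c).

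For (d), apply (8) with $\mathcal A=\mathcal A_{n-1}$, $\zeta=z_n$ and $h=\rho$. The exceptional set $K\cap\{\operatorname{Re}z_n\in E\}$ has measure $O_K(\varepsilon)$. By $n-1$ applications of (7), the resulting member of $\mathcal H_{1,1}(\mathcal A_{n-1})$ is a uniform limit of members of $\mathcal H_{n,n}$. ∎

### 3.2 Case Study: The Korenblum Constant of the Disk

**Setup.** Let $n=1$ and $c,\varepsilon\in(0,1)$. Choose a continuous real function $\rho$ on the closed disk that vanishes for $|z|\ge c$ and has $\int_{\mathbb B}\rho\,dV=-2$.

**Results.** The approximants $R=|g|^2-|f|^2$ in Theorem 1(d) converge to $\rho$ boundedly and in measure. They also converge uniformly to $0$ on $c\le|z|\le1$. Hence one of them has $|R|<\varepsilon$ on this annulus and $\int_{\mathbb B}R\,dV\le-1$. This proves Corollary 3.

The $\mathbb C^2$-valued map $(g,\sqrt\varepsilon)$ dominates $f$ on the annulus. Its squared norm is $\|g\|_{A^2}^2+\varepsilon$, which is less than $\|f\|_{A^2}^2$. Since $c$ was arbitrary, $\mathcal K_K(1;2,1)=0$. Appending zero coordinates proves Theorem 2(a) for $n=1$. ∎

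Theorem 2(c) is proved in Appendix A.

### 3.3 Case Study: The Korenblum Constant of the Ball

For $n\ge2$, the preceding argument would use $n+1$ positive squares and $n$ negative ones. We need a counterexample in $\mathcal H_{n,1}$. We obtain it from a single sweep along a function with a very degenerate critical point, near which the volume of thin sublevel sets concentrates.

**Setup.** Fix $n\ge2$ and $c\in(0,1)$. Put $\tau=c/3$ and write $z=(z',z_n)$. For an integer $k>n$ and $0<\kappa\le\tau$, define
$$\zeta=\kappa^{-k}(z_1^k+\dots+z_n^k),\qquad x=\operatorname{Re}\zeta,\qquad W=|z'|^2+|\zeta|^2-\tau^2 .$$

**Lemma 8.** *We have $W>0$ for $|z|\ge c$. Moreover, $k$ and $\kappa$ can be chosen so that*
$$\int_{\mathbb B\cap\{x\le13\}}|14-\zeta|^{-4}\,W\,dV<0 .$$

The proof is in Appendix B. Fix such $k$ and $\kappa$. Let $X=\overline{\mathbb B}$, let $\mathcal A$ be the closure of the holomorphic polynomials, and let $t_0=13$. The set $Y=\{x\ge13\}$ is nonempty, because $\kappa^{-k}\ge27$.

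By Runge's theorem, $-2\log(14-s)$ is a uniform limit of polynomials on each compact subset of $\{\operatorname{Re}s\le13\}$. Hence there is a polynomial $\psi$ such that $\mu=e^{\psi(\zeta)}$ satisfies
$$J:=\int_{\mathbb B\cap\{x\le13\}}|\mu|^2W\,dV<0 .$$
It remains to replace $|\mu|^2W$ on $Y$ by a positive function with small integral.

**Results.** Use case (H) with $m=n-1$ and $Q(a)=|a|^2$. Put
$$b_1=\frac{4\zeta-3z_1}5,\qquad b_2=\frac{3\zeta+4z_1}5,$$
and define $F_0=(a,\alpha,\beta)$ by
$$a=\mu\,(b_1,z_2,\dots,z_{n-1}),\qquad\alpha=\mu(b_2+\tau),\qquad\beta=\mu(b_2-\tau).$$
For $n=2$ this means $a=\mu b_1$. Since $|b_1|^2+|b_2|^2=|\zeta|^2+|z_1|^2$, we have $\Omega(F_0)=|\mu|^2W$.

We check two properties on $Y$, where $|\zeta|\ge13$. First, $\zeta\in\exp\mathcal A_Y$, because the logarithm is a uniform limit of polynomials on $\zeta(Y)$. Also
$$\alpha=\frac35\,\mu\,\zeta\,\Big(1+\frac{4z_1+5\tau}{3\zeta}\Big),$$
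and the last fraction has modulus at most $9/39$. Thus $\alpha|_Y\in\exp\mathcal A_Y$. Second,
$$5|b_1|\ge4|\zeta|-3>3|\zeta|+9\ge5|b_2\pm\tau| .$$
With $h=\alpha\beta$, compactness therefore gives constants $c_1,C_1>0$ such that
$$c_1\le Q(a)-|h|\le Q(a)+|h|\le C_1\qquad\text{on }Y .$$

For $0<\eta<1$, let $\lambda(t)$ decrease linearly from $1$ at $t=13$ to $\eta$ at $t=13+\eta$, and equal $\eta$ afterwards. By dominated convergence we can fix $\eta$ so that
$$C_1\int_{\mathbb B\cap\{x>13\}}\lambda(x)^2\,dV<|J|/2 .$$
Apply Proposition 6 to the path $P_t=(\lambda(t)a,\lambda(t)^2h)$. By (4) and (5),
$$\big|\Omega(G)-|\mu|^2W\big|<\varepsilon\ \text{ on }\{x\le13\},\qquad c_1\eta^2-\varepsilon<\Omega(G)<C_1\lambda(x)^2+\varepsilon\ \text{ on }Y .$$
For small $\varepsilon$ it follows that
$$\Omega(G)>0\ \text{ on }c\le|z|\le1,\qquad\int_{\mathbb B}\Omega(G)\,dV<J/2+\varepsilon<0 .$$
Both conclusions persist when $G$ is replaced by a sufficiently close polynomial map. By (1), we then have $\Omega(G)=|g|^2-|f|^2$, with $g$ valued in $\mathbb C^n$ and $f$ scalar. Since $c$ was arbitrary, $\mathcal K_K(n;n,1)=0$. Appending zero coordinates completes the proof of Theorem 2(a). ∎

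### 3.4 Ablations: Removing One Term

**Setup.** The obstruction to using fewer terms is a minimum principle. Write
$$\mathcal Lu(v)=\sum_{j,k}\frac{\partial^2u}{\partial z_j\,\partial\overline{z_k}}\,v_j\overline{v_k}$$
for the Levi form of a real function $u$.

**Lemma 9.** *Let $R=|g|^2-|f|^2$, where $g$ and $f$ are holomorphic near a closed ball $B\subset\mathbb C^n$, with values in $\mathbb C^p$ and $\mathbb C^q$. Suppose that either (i) $p<n$, or (ii) $p\le n$ and $R>0$ on $B$. Then $\min_BR=\min_{\partial B}R$.*

*Proof.* A smooth function $u$ whose Levi form is nowhere positive definite attains its minimum on $\partial B$. Otherwise $u-\varepsilon|z|^2$ would have an interior minimum for small $\varepsilon>0$, and there $\mathcal Lu(v)\ge\varepsilon|v|^2$.

In case (i), at each point some $v\ne0$ has $dg(v)=0$. Then $\mathcal LR(v)=-|df(v)|^2\le0$, and we take $u=R$.

In case (ii), $g$ has no zeros on $B$. At a given point, the linear map $(v,\lambda)\mapsto dg(v)-\lambda g$ from $\mathbb C^{n+1}$ to $\mathbb C^p$ has a nonzero kernel element, and necessarily $v\ne0$. Multiply $f$ and $g$ by $e^{-l}$, where $l$ is a linear function with $l(v)=\lambda$. This leaves the Levi form of $\log R$ unchanged and makes $dg(v)=0$ at the point. Hence
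$$\mathcal L(\log R)(v)=\frac{\mathcal LR(v)}R-\frac{|\partial R(v)|^2}{R^2}\le0,$$
and we take $u=\log R$. ∎

**Results.** Case (i), applied to the balls $|z|\le r$ with $c<r<1$, shows that domination on any shell propagates to all of $\mathbb B$ when $p<n$. This is Theorem 2(b).

For the "only if" statements of Theorem 1, take a closed ball $B\subset K$ with center $z_0$ and radius $r$. Put
$$\rho_1=1+|z-z_0|^2,\qquad\rho_2=\max(r^2-|z-z_0|^2,0).$$
By case (ii), $\rho_1$ is not a uniform limit of $\mathcal H_{p,q}$ when $p\le n$. Changing signs, $-\rho_1$ is not a uniform limit when $q\le n$.

A sufficiently good dominated approximant of $\rho_2$ is small on $\partial B$ and exceeds $r^2/2$ somewhere inside. Case (i), applied to its negative, forces $q\ge n$. In the same way, $-\rho_2$ forces $p\ge n$. Uniform limits are dominated limits, so these facts prove (b), (c) and (d).

Finally, by (1), the real part of a member of $\mathcal R_N$ lies in $\mathcal H_{N,N}$. Thus (a) follows from (b). ∎

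## 4 Discussion

### 4.1 Which step of the scalar proof fails for vectors?

Let $\eta_j$ be the squared Euclidean norm of the $j$th Taylor coefficient of $g$, minus that of $f$. Domination on the annulus gives $\sum_j\eta_jc^{2j}\ge0$. Consequently
$$\int_{|z|<c}(|f|^2-|g|^2)\,dV\le\sum_j(\eta_j)_+\frac j{j+1}\,c^{2j+2}$$
in every target dimension. This is the per-mode estimate of Saha et al. [5]. They combine it with Wang's estimate [7], which bounds $\sum_j(\eta_j)_+r^{2j}$ by a multiple of the mean of $|g|^2-|f|^2$ on $|z|=r$.

For the pairs in Section 3.2 these means are less than $2\varepsilon$, while the inner integral stays bounded away from zero. So Wang's estimate fails for $\mathbb C^2$-valued $g$, on every circle $c<r<1$ and with every finite constant.

### 4.2 What does the method leave open?

We give no bounds on the degrees or coefficients of the approximants. Some growth is unavoidable. If the norms in Corollary 3 stayed bounded as $\varepsilon\to0$, a subsequence would converge locally uniformly to a pair with $|f|=|g|$ everywhere, and the excess on $|z|<c$ would disappear. It would be interesting to find the rate of growth.

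We also do not describe the closure of $\mathcal H_{p,q}$ below the thresholds of Theorem 1, or decide whether $\mathcal K_K(1;1,q)$ depends on $q$.

### 4.3 How far does the method extend?

Theorem 7 applies to any uniform algebra. Suppose that $\mathcal A$ separates the points of $X$ and that some map $\zeta\in\mathcal A^n$ has finite fibers. A continuous function can be interpolated on each fiber by a member of $\mathcal A$, and the interpolants can be patched by a partition of unity in $\zeta$. Hence $\mathcal A$ and $\overline{\zeta_1},\dots,\overline{\zeta_n}$ generate $C(X)$. The "if" statements of Theorem 1(a)–(c) then hold with $\mathcal A$ in place of the polynomials.

## 5 Related Work

**Korenblum's principle.** After Hayman [2], the scalar constant was improved by Hinkkanen [8], Schuster [9], Wang [7], Saha et al. [5] and Wikström [10, 3], among others. Appendix A adapts the Schwarz–Pick approach of [2, 8, 9], with no attempt to optimize the radius. Other work varies the exponent or the weight. The principle fails for Bergman exponents below one [11], and it has been studied for general radial weights [12]. We are not aware of an earlier treatment of pointwise domination of Euclidean norms in a fixed target dimension.

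**Rank and signature.** The numbers of positive and negative squares are central invariants in CR geometry; see D'Angelo and Lebl [13] and Grundmeier, Lebl and Vivas [14]. That work concerns exact identities. In particular, the number of squares in the Hermitian analogue of Pfister's theorem cannot be bounded in terms of the dimension [15]. Approximation theorems such as those of Samuelsson and Wold [16] allow an unrestricted number of terms. To our knowledge, Theorem 1 is the first determination of the number of terms needed for density. The minimum principle in Lemma 9 is standard in the theory of $q$-plurisubharmonic functions [17].

**Runge constructions.** Multiplying two holomorphic coordinates by reciprocal factors obtained from Runge's theorem is an idea from minimal surfaces. It is associated with Jorge and Xavier [18], the López–Ros deformation [19] and Nadirashvili [20]. The constant maps in case (H) of Lemma 4 are the classical Eichler transformations of a Hermitian form. What we add is their combination in Lemma 4 and Proposition 6, which steers the whole profile while controlling $\Omega$ on every wall.

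## 6 Conclusion

Adjoining the conjugate of one function to a uniform algebra costs at most one product, or one square of each sign. On compact subsets of $\mathbb C^n$ with interior, this gives the exact number of terms needed in the Stone–Weierstrass theorem. The same construction, together with two standard arguments, shows that the Korenblum constant of the ball is strictly between $0$ and $1$ only for a scalar dominating function of one variable.

## Appendix A: A Scalar Dominating Function on the Disk

We prove Theorem 2(c). The upper bound holds because scalar $f$ is a special case.

For the lower bound, let $c=1/10$ and $L=\log(1/c)$. Suppose that $g$ is scalar, that $f$ takes values in $\mathbb C^q$, and that $R=|g|^2-|f|^2\ge0$ on $c<|z|<1$. Let $M(r)$ be the mean of $R$ on $|z|=r$, and put
$$I=-\int_{|z|<c}R\,dV .$$
We must show that $\int_c^1M(r)\,2r\,dr\ge I$. We may assume $I>0$, and then $g\not\equiv0$.

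The quotient $\omega=f/g$ extends holomorphically to the annulus, with $|\omega|\le1$. If $|\omega|=1$ at some point, then $\omega$ is constant and $R\equiv0$, contrary to $I>0$. Thus $|\omega|<1$.

Fix $r\in(c,1)$. The group $U(1,q)$ acts transitively on positive lines, so one of its elements sends $(1,\omega(r))$ to a multiple of $(1,0)$. Applying it to $(g,f)$ gives a pair $(\tilde g,\tilde f)$ with the same $R$. Its quotient $\tilde\omega$ maps the annulus into the open unit ball and vanishes at $r$.

The upper half-plane covers the annulus by $w\mapsto\exp\big(\tfrac{iL}\pi\log w\big)$. Put $\vartheta=\pi\log(1/r)/L$. The point $e^{i\vartheta}$ lies over $r$, and the points $e^{t+i\vartheta}$ with $|t|\le\pi^2/L$ cover the circle $|z|=r$. The pseudohyperbolic distance $d$ between $e^{i\vartheta}$ and $e^{t+i\vartheta}$ satisfies
$$\frac{d^2}{1-d^2}=\frac{\sinh^2(t/2)}{\sin^2\vartheta}.$$
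The Schwarz lemma gives $|\tilde\omega|\le d$ at the corresponding point. With $S=\sinh^2(\pi^2/(2L))$, we obtain
$$|\tilde f|^2=\frac{|\tilde\omega|^2}{1-|\tilde\omega|^2}\,R\le\frac S{\sin^2\vartheta}\,R\qquad\text{on }|z|=r .$$
The circular means of $|\tilde f|^2$ increase with the radius, so
$$I\le\int_{|z|<c}|\tilde f|^2\,dV\le\frac{c^2S}{\sin^2\vartheta}\,M(r).$$
This holds for every $r\in(c,1)$. Integrating gives
$$\int_c^1M(r)\,2r\,dr\ge\frac I{c^2S}\int_0^L2e^{-2s}\sin^2\frac{\pi s}L\,ds=\frac I{c^2S}\cdot\frac{(1-c^2)\pi^2}{2(L^2+\pi^2)} .$$
For $c=1/10$ we have $c^2S<0.18$, and the last fraction exceeds $0.32$. The right side is therefore greater than $I$. ∎

## Appendix B: Proof of Lemma 8

Write $\Lambda(z)=z_1^k+\dots+z_n^k$, so that $\zeta(z)=\Lambda(z/\kappa)$.

**Positivity.** Suppose that $W(z)\le0$. Then $|z'|\le\tau$ and $|\Lambda(z)|\le\tau\kappa^k\le\tau^k$. Since $k\ge2$,
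$$|z_n|^k\le|\Lambda(z)|+|z'|^k\le2\tau^k .$$
Hence $|z_n|\le2\tau$ and $|z|\le\sqrt5\,\tau<c$.

**A change of variables.** Put $\theta=2n/k$, so that $0<\theta<2$. Away from the origin $d\Lambda\ne0$, and therefore $|\Lambda|^{-\theta}$ is locally integrable there. By homogeneity, its mean $A_k$ over the unit sphere is finite.

Let $\Phi$ be a Borel function on $\mathbb C$ with $|\Phi(s)|\le C(1+|s|)^{-2}$, and let $\Phi^\circ(u)$ be its mean on $|s|=u$. In polar coordinates $y=r\xi$, the measure $V$ is the product of $d(r^{2n})$ and normalized measure on the sphere. Average over the rotations $\xi\mapsto e^{it}\xi$ and substitute $u=r^k|\Lambda(\xi)|$. This gives
$$\int_{\mathbb C^n}\Phi(\Lambda(y))\,dV(y)=A_k\int_0^\infty\Phi^\circ(u)\,\theta u^{\theta-1}\,du . \tag{9}$$
The same calculation for $|\Phi|$ shows that both integrals converge absolutely.

**The limit $\kappa\to0$.** Let $w(s)=|14-s|^{-4}$ for $\operatorname{Re}s\le13$, and let $w(s)=0$ otherwise. Then $w(s)\le C(1+|s|)^{-4}$. After the substitution $z=\kappa y$, the integral in Lemma 8 becomes $\kappa^{2n}$ times
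$$\int_{|y|<1/\kappa}w(\Lambda(y))\big(\kappa^2|y'|^2+|\Lambda(y)|^2-\tau^2\big)\,dV(y). \tag{10}$$
On the domain of integration $\kappa|y'|\le1$. The integrand is therefore bounded in modulus by $C'(1+|\Lambda(y)|)^{-2}$, which is integrable by (9). As $\kappa\to0$ with $k$ fixed, dominated convergence shows that (10) tends to the value of (9) for
$$\Phi(s)=w(s)\,(|s|^2-\tau^2).$$

**The limit $k\to\infty$.** This $\Phi$ does not depend on $k$. It is continuous at $0$, and $\Phi(0)=-14^{-4}\tau^2<0$. As $k\to\infty$ we have $\theta\to0$, so the probability measures $\theta u^{\theta-1}du$ on $[0,1]$ concentrate at $0$. The range $u\ge1$ contributes $O(\theta)$. Thus
$$\int_0^\infty\Phi^\circ(u)\,\theta u^{\theta-1}\,du\longrightarrow\Phi(0)<0 .$$
Choose $k$ so that this integral is negative. Since $A_k>0$, the integral (10) is then negative for all sufficiently small $\kappa$. ∎
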